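\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\pa}{\mathrm{pa}}

\begin{document}
\title{When Is a Selection Bias Harmless for Counterfactuals?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A deterministic selector removes some strata of a population from a study. This usually widens counterfactual bounds, but sometimes the causal graph determines what was lost. We ask which selectors leave all bounds unchanged, and which leave a given causal effect recoverable. For Markovian models with categorical variables we give complete criteria for both questions, and we prove a dichotomy for their complexity. Suppose that, for every unshielded collider $X\to Z\leftarrow Y$, each other node is a parent of $Z$ or a child of both $X$ and $Y$. Then the first question is decided in polynomial time and the second in randomised polynomial time. On any four nodes that violate this condition, both questions are coNP-complete.
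\end{abstract}

\section{Introduction}\label{sec:intro}
Tab.~\ref{tab:study} describes an artificial study of $1000$ patients. Treatment and gender are independent causes of recovery, and their marginals are unknown. The complete table bounds the probability of necessity and sufficiency (PNS) of the treatment by $[0.575,0.675]$.

Suppose that failures are never reported for untreated patients, so that $486$ records disappear. Nothing is lost: independence and the total number of patients determine both missing counts. Suppose instead that failures are never reported for untreated males and treated females. Only $340$ records disappear, but now the counts $270$ and $70$ can be exchanged without violating independence. The PNS can then lie anywhere in $[0.225,0.325]\cup[0.575,0.675]$. The two selectors depend on the same variables and remove the same number of strata, yet only the first is \emph{harmless}.

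\begin{table}[ht]
\centering
\begin{tabular}{ccrr}
\toprule
Treatment ($X$)&Gender ($Z$)&Failures ($Y=0$)&Recoveries ($Y=1$)\\
\midrule
0&0&270&90\\
0&1&216&24\\
1&0&24&216\\
1&1&70&90\\
\bottomrule
\end{tabular}
\caption{A study with graph $X\to Y\leftarrow Z$; $X=1$ means treated and $Z=1$ female.}\label{tab:study}
\end{table}

This is the setting of \citet{zaffalon2022}, later extended by \citet{zaffalon2023}: the selector is a known Boolean function of the endogenous variables, and the discarded records can be counted. They approximate the bounds for a given dataset and measure experimentally how much selection widens them. We ask when it cannot widen them at all.

Graphical recoverability criteria \citep{bareinboim2012,bareinboim2015,correa2019,chen2026} see only the position of the selector in the graph, so they cannot separate the two cases above. \citet{evans2015} use independences to recover distributions generically. \citet{qiu2026} allow deterministic selection; their necessary and sufficient condition quantifies over all pairs of models, and they verify it for certain continuous families. The closest results concern log-linear models. \citet{fotakis2020} give a rank condition for truncated Boolean product distributions. \citet{kubjas2017} describe the completions of a partial table of two independent variables, including the two-fold ambiguity behind Tab.~\ref{tab:study}. \citet{cai2023} determine whether a log-linear model has one or two completions when the number of observed cells equals its dimension. Graphs with unshielded colliders do not define log-linear models. For these, the only complete method we know of is quantifier elimination \citep{geiger1999}.

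We give complete criteria for every Markovian graph, and we determine exactly which graphs make the problem hard. The tractable class is strictly larger than the log-linear one, and the hard graphs are recognised by four nodes. Hardness of identification was known under context-specific independence \citep{tikka2019}. Here it appears on a fixed graph without confounders.

Sect.~\ref{sec:background} fixes the model. Sect.~\ref{sec:criteria} gives the criteria and Sect.~\ref{sec:dichotomy} the dichotomy. Sect.~\ref{sec:examples} returns to the example and finds how many strata a harmless selector must keep. Sect.~\ref{sec:conc} concludes, and the appendix contains all the proofs.

\section{Causal Models and Selectors}\label{sec:background}
Let $\mathcal G$ be a directed acyclic graph over the endogenous variables $X_1,\ldots,X_n$, listed in topological order. Each variable has finitely many states, and at least two. A \emph{stratum} is a joint state $\bm x$, and $\Omega$ is the set of strata. The \emph{family} of a node consists of the node and its parents. An \emph{unshielded collider} is a pattern $X\to Z\leftarrow Y$ with $X$ and $Y$ non-adjacent. A graph without one is \emph{perfect}.

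We consider Markovian structural causal models with conservative equations. That is, each $X_i$ has its own exogenous parent, whose states index all the functions from the states of its endogenous parents to those of $X_i$. Independent probability mass functions (PMFs) on the exogenous variables give a fully specified model (FSCM). This induces conditional probability tables (CPTs) $\theta=(\theta_i(x_i|\pa_i))$ and the joint PMF
\[
P_\theta(\bm x)=\prod_{i=1}^n\theta_i(x_i|\pa_i)\,.
\]
Every collection of CPTs arises in this way. A \emph{row} is a vector $\theta_i(\cdot|\pa_i)$, and $\Theta$ is the set of strictly positive collections. As usual in identification, the true $\theta$ is assumed to lie in $\Theta$ and sampling error is ignored.

We identify a selector $S=g(\bm X)$ with the non-empty set $A=g^{-1}(1)$ of strata that it keeps. The selected records and the number of missing ones reveal $P_\theta(\bm x)$ for $\bm x\in A$. Call $\theta,\theta'\in\Theta$ \emph{confusable} if $P_\theta=P_{\theta'}$ on $A$. We study three properties.
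\begin{itemize}
\item $A$ is \emph{harmless} if, for each $\theta\in\Theta$, every FSCM that reproduces $P_\theta$ on $A$ reproduces it on $\Omega$. Equivalently, biased and unbiased data always give the same sharp bounds for every counterfactual probability (these include the probabilities of the strata).
\item $A$ is \emph{strongly harmless} if the same holds for every FSCM that reproduces $P_\theta(\cdot|S=1)$. The number of missing records is then not needed.
\item A query $q(\theta)$ is \emph{recoverable} if $q(\theta)=q(\theta')$ for all confusable pairs.
\end{itemize}
Here $q$ is any ratio of polynomials whose denominator is positive on $\Theta$. All causal effects $P(\bm y|\mathrm{do}(\bm x),\bm z)$ have this form.

For complexity statements, the input size counts the CPT entries, the list $A$, and division-free arithmetic circuits with integer constants for the two polynomials of $q$. On a fixed graph, the truncated factorisation gives circuits of polynomial size for every causal effect.

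\section{Complete Criteria (for Any Graph)}\label{sec:criteria}
\subsection{Harmless Selectors}
Call a real vector \emph{balanced} if it is zero or has entries of both signs. For a real array $h=(h_i(x_i|\pa_i))$ of the same shape as $\theta$, write
\[
H(\bm x):=\sum_{i=1}^n h_i(x_i|\pa_i)\,.
\]
A non-zero array with balanced rows is a \emph{witness} if $H$ vanishes on $A$. It is a \emph{weak witness} if $H$ is constant on $A$.

\begin{proposition}\label{pr:sign}
The following are equivalent: (i) $A$ is harmless; (ii) there is no witness; (iii) the Fisher information of the biased data is non-singular at every $\theta\in\Theta$. Moreover, $A$ is strongly harmless if and only if there is no weak witness.
\end{proposition}

This adapts the sign criterion for monomial maps of \citet[Lemma~2.1 and Prop.~2.5]{muller2016}. Their result concerns injectivity on all translates of a subspace at once. It becomes exact for the single translate formed by normalised CPTs because rows can be rescaled separately. We include a short direct proof.

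\subsection{Single Queries}
A selector that is not harmless may still preserve the query of interest. To decide this, we parametrise the confusable pairs by choosing the ratio $\theta'/\theta$ first. The constraints on $\theta$ are then linear.

Call a set $R$ of rows \emph{attained} if it is exactly the set of non-zero rows of some witness. Consider the linear space of arrays $h$ that vanish outside $R$ and have $H=0$ on $A$. Take an integer basis $b^1,\ldots,b^m$ of it and set, entry by entry,
\[
\rho(t):=t_1^{\,b^1}\cdots t_m^{\,b^m}\,.
\]
Let $u$ be an array of indeterminates. Define $\theta^R(t,u)$ by projecting each row $r$ of $u$ orthogonally onto
\[
\Big\{p:\sum_jp_j=1\Big\}\ \text{ if } r\notin R\,,\qquad
\Big\{p:\sum_jp_j=\sum_jp_j\rho_{rj}(t)=1\Big\}\ \text{ if } r\in R\,.
\]
Its entries are rational functions of $(t,u)$.

\begin{theorem}\label{th:query}
A query $q$ is recoverable if and only if, for every attained $R$,
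\begin{equation}\label{eq:identity}
q\big(\theta^R(t,u)\big)=q\big(\theta^R(t,u)\,\rho(t)\big)
\end{equation}
as rational functions, the product being entrywise. Recoverability, harmlessness and strong harmlessness all belong to coNP.
\end{theorem}

The search over pairs of real-valued models is thus replaced by a search over sign patterns. Each pattern requires one linear program and one identity test.

\section{A Graphical Dichotomy}\label{sec:dichotomy}
We now determine when the search over sign patterns can be avoided. Call $\mathcal G$ \emph{layered} if its nodes split into layers $B_1,\ldots,B_k$ such that each layer induces a perfect graph and each node is a parent of all the nodes in later layers. Perfect graphs are layered, and so are all graphs on three nodes. Another example is any set of independent factors that jointly affect a chain of outcomes.

An \emph{obstruction} is a graph on four nodes consisting of an unshielded collider $X\to Z\leftarrow Y$ and a node $W$ that is neither a parent of $Z$ nor a child of both $X$ and $Y$. For instance, $W$ may be isolated, a child of $Z$ alone, or a parent of both $X$ and $Y$.

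\begin{proposition}\label{pr:layered}
A graph is layered if and only if none of its induced subgraphs is an obstruction.
\end{proposition}

Let $\mathcal G$ be layered. A \emph{context} $a$ is a joint state of the first $j$ layers, with $0\le j\le k$. It is \emph{partial} if $j<k$. Its extensions are then written $ac$, where $c$ is a state of $B_{j+1}$. Let $\mathcal L_a$ be the space of functions of $c$ that are sums of tables over the families of the graph induced by $B_{j+1}$.

We mark some contexts as \emph{pinned}, going from the longest to the shortest. A stratum is pinned if it belongs to $A$. For a partial context $a$, let
\begin{equation}\label{eq:K}
K_a:=\{\varphi\in\mathcal L_a:\ \varphi(c)=0\text{ whenever $ac$ is pinned}\}\,.
\end{equation}
Then $a$ is pinned if $K_a=\{0\}$. It is \emph{loose} if some member of $K_a$ takes both signs. A context may be neither. Alg.~\ref{alg:test} searches for a loose context.

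\begin{algorithm}[ht]
\caption{Classifies a selector $A$ on a layered graph.}\label{alg:test}
\begin{algorithmic}[1]
\STATE pin the strata in $A$
\FOR{each partial context $a$, from the longest to the empty one}
\STATE compute $K_a$ by Eq.~\eqref{eq:K}
\STATE \textbf{if} $a$ is loose \textbf{then return} `not harmless'
\STATE \textbf{if} $K_a=\{0\}$ \textbf{then} pin $a$
\ENDFOR
\STATE \textbf{if} the empty context is pinned \textbf{then return} `strongly harmless'
\STATE \textbf{return} `harmless, but not strongly'
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:main}
\begin{enumerate}
\item[(a)] On layered graphs, Alg.~\ref{alg:test} is correct and takes polynomial time. Recoverability is decidable in randomised polynomial time (it belongs to coRP). The graph may be part of the input.
\item[(b)] On each fixed obstruction, with the state spaces part of the input, harmlessness, strong harmlessness and recoverability are coNP-complete. The last claim holds already for the queries $P(w|\mathrm{do}(\pa_W))$.
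\end{enumerate}
\end{theorem}

Together with Prop.~\ref{pr:layered}, this classifies every class of graphs closed under deletion of nodes. Either all its members are layered, or all three problems are coNP-complete on it. Part (b) also limits what an extension of the do-calculus to known selectors can achieve. Unless $\mathrm{NP}=\mathrm{coNP}$, no sound and complete calculus has efficiently checkable derivations of polynomial length.

The hardness persists with Boolean variables, and it affects the bounds of a classical counterfactual.

\begin{corollary}\label{cor:hard}
(i) Harmlessness is coNP-complete for Boolean variables and graphs of indegree at most three. (ii) On the graph $W\leftarrow Y\to Z\leftarrow X$ with $Y$ Boolean, it is coNP-hard to decide whether a selector preserves, for all $\theta\in\Theta$, the sharp bounds of $\mathrm{PNS}=P(W_{Y=1}=w,\,W_{Y=0}\neq w)$.
\end{corollary}

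\section{Examples and Extremal Selectors}\label{sec:examples}
\paragraph{The Opening Study.} The graph of Tab.~\ref{tab:study} has layers $\{X,Z\}$ and $\{Y\}$. A context $(x,z)$ is pinned if its failures are reported. Otherwise its space is spanned by the indicator of $Y=0$, so it is neither pinned nor loose.

For the first selector of Sect.~\ref{sec:intro}, $K_\emptyset$ is spanned by $1-x$. This selector is harmless, but it needs the number of missing records. For the second, $K_\emptyset$ is spanned by $x+z-1$, which takes both signs. In this second case the Fisher information is singular only where $P(X=1)+P(Z=1)=1$. A rank test at a random point would therefore miss the ambiguity.

\paragraph{The Size of Harmless Selectors.} Let $D$ be the dimension of $\Theta$. Let $\mu$ be $|\Omega|$ divided by the largest number of entries of a CPT.

\begin{proposition}\label{pr:size}
On every graph:
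(i) the smallest harmless selector keeps exactly $D$ strata, and the smallest strongly harmless one keeps $D+1$;
(ii) every selector that removes fewer than $\mu$ strata is strongly harmless, while some selector that removes $2\mu$ strata is not harmless.
\end{proposition}

For $n$ Boolean variables with at most three parents each, removing less than one sixteenth of the strata never changes a bound, however much probability those strata carry. At the other extreme, at most $8n$ well-chosen strata out of $2^n$ are enough.

\section{Conclusions}\label{sec:conc}
For Markovian conservative models we have characterised the selectors that preserve all counterfactual bounds, as well as those that preserve a given causal effect. A condition on four nodes separates the easy graphs from the hard ones.

With confounders or restricted equations, our criteria remain sufficient when applied to any graph over which all the endogenous distributions factorise. We do not claim that they are necessary there. Also left open is a complete criterion for preserving the bounds of a single unidentifiable counterfactual, for which Cor.~\ref{cor:hard} gives only a lower bound on the complexity.

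\appendix
\section*{Proofs}
We use three facts throughout.
\begin{itemize}
\item[(F1)] A vector $v$ is balanced if and only if $\sum_jp_jv_j=0$ for some positive PMF $p$. Since $e^v-1$ has the signs of $v$, this is also equivalent to $\sum_jp_je^{v_j}=1$ for some positive PMF $p$. A constant balanced vector is zero.
\item[(F2)] If $h$ has balanced rows and $H$ is constant on $\Omega$, then $h=0$. Indeed, only $h_n$ involves $x_n$, so its rows are constant and hence zero. The same then applies to $h_{n-1}$, and so on.
\item[(F3)] Deciding that a division-free arithmetic circuit over the integers computes a non-zero polynomial is in $\mathrm{RP}\subseteq\mathrm{NP}$ \citep{schwartz1980,ibarra1983}. Divisions by non-zero rational functions are handled by carrying numerators and denominators separately.
\end{itemize}

\begin{proof}[Proof of Prop.~\ref{pr:sign}]
Let $h$ be a weak witness with $H=\gamma$ on $A$. By (F1) we can choose $\theta\in\Theta$, row by row, so that $\theta':=\theta e^h\in\Theta$. Then $P_{\theta'}=e^\gamma P_\theta$ on $A$, while $P_{\theta'}\ne P_\theta$ by (F2).

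Conversely, let $\theta\in\Theta$, and let $\theta'\neq\theta$ be CPTs, possibly with zeros, such that $P_{\theta'}=e^\gamma P_\theta$ on $A$. Put $h=\log(\theta'/\theta)$ where $\theta'>0$ and $h=-1$ elsewhere. Then $h$ has the signs of $\theta'-\theta$, so it is non-zero with balanced rows. No stratum of $A$ uses a zero entry of $\theta'$, so $H=\gamma$ on $A$. This proves the last claim, and the case $\gamma=0$ gives (i)$\Leftrightarrow$(ii).

The tangent vectors at $\theta$ are the arrays $\theta h$ in which each row of $h$ has mean zero under the corresponding row of $\theta$. The derivative of $P_\theta(\bm x)$ in this direction is $P_\theta(\bm x)H(\bm x)$. The direction is therefore in the kernel of the Fisher information exactly when $H=0$ on $A$. By (F1), this gives (ii)$\Leftrightarrow$(iii).
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:query}]
If $\theta\ne\theta'$ are confusable, then $\log(\theta'/\theta)$ is a witness. Hence the rows in which they differ form an attained set.

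Fix an attained $R$. Let $O$ be the set of $(t,u)$ such that $t>0$, each row of $\log\rho(t)$ in $R$ takes both signs, and $\theta^R(t,u)>0$. The second condition makes the two constraints on a row of $R$ linearly independent. The projection is then defined and continuous, so $O$ is open.

For $(t,u)\in O$, the pair $(\theta^R,\theta^R\rho)$ is confusable and differs exactly in the rows of $R$. Every such pair $(\theta,\theta')$ is obtained, by choosing $t$ with $\rho(t)=\theta'/\theta$ and $u=\theta$. By (F1) there is at least one such pair, so $O\neq\emptyset$. A rational function that vanishes on a non-empty open set vanishes identically. This proves the criterion.

A certificate against (strong) harmlessness is the sign pattern of a (weak) witness, which is checked by linear programming. To certify that $q$ is not recoverable, add a certificate that Eq.~\eqref{eq:identity} fails for the corresponding $R$. Gaussian elimination gives a basis of polynomial bit length, and repeated squaring gives a circuit of polynomial size for $\rho$. Each projection solves a linear system of order at most two. Hence (F3) applies.
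\end{proof}

\begin{proof}[Proof of Prop.~\ref{pr:layered}]
Take an unshielded collider $X\to Z\leftarrow Y$ in a layered graph. The nodes $X$ and $Y$ share a layer because they are non-adjacent. That layer is perfect, so $Z$ lies in a later one. A node in a layer before that of $Z$ is a parent of $Z$. Any other node is a child of both $X$ and $Y$.

Conversely, suppose that there is no obstruction. If the graph is perfect, one layer suffices. Otherwise take an unshielded collider with parents $X$ and $Y$, and let $C$ be the set of their common children. This set is non-empty and excludes $X$. Each of its members forms an unshielded collider with $X$ and $Y$, and so has all the nodes outside $C$ as parents. Apply induction to the complement of $C$ and to $C$, and concatenate the layers. This also finds the layers in polynomial time.
\end{proof}

\subsection*{Layered Graphs}
On a perfect graph, a positive PMF factorises if and only if its logarithm is a sum of tables over the families \citep[Sect.~3.2]{lauritzen1996}. The reason is that the parents of a node lie in the family of the last of them. Eliminating variables in reverse order therefore creates no larger table. Given a sum of tables $\varphi$, such an elimination finds its maximum and minimum in polynomial time. It also computes $\sum_c e^{\varphi(c)}$, and the CPTs of the PMF proportional to $e^\varphi$, by polynomially many rational operations on the exponentiated tables.

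On a layered graph, choosing $\theta\in\Theta$ thus amounts to choosing freely, for each partial context $a$, a positive conditional PMF $P_a$ with $\log P_a\in\mathcal L_a$. Write $E_a$ for its expectation. For a function $H$ on contexts, write $H_a(c):=H(ac)$.

\begin{lemma}\label{le:tree}
Fix $\theta\in\Theta$ and $\gamma\in\mathbb R$. The formula $H(a)=\log\big(P_{\theta'}(a)/P_\theta(a)\big)-\gamma$ matches the $\theta'\in\Theta$ such that $P_{\theta'}=e^\gamma P_\theta$ on $A$ with the functions $H$ such that $H(\emptyset)=-\gamma$ and, for all partial $a$,
\begin{equation}\label{eq:tree}
H_a\in K_a\,,\qquad E_a\big[e^{H_a}\big]=e^{H(a)}\,.
\end{equation}
\end{lemma}
\begin{proof}
Given $\theta'$, the equality in Eq.~\eqref{eq:tree} says that $P'_a$ is normalised. Also $H_a=H(a)+\log P'_a-\log P_a\in\mathcal L_a$. We show by backward induction that $H$ vanishes on pinned contexts. This holds for strata. If it holds for the extensions of $a$, then $H_a\in K_a$. If moreover $a$ is pinned, then $H_a=0$ and hence $H(a)=0$.

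Conversely, given $H$, the PMFs $P'_a:=P_ae^{H_a-H(a)}$ define a $\theta'$ with $P_{\theta'}=P_\theta e^{H+\gamma}$. The conditions $H_a\in K_a$ give $H=0$ on $A$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:main}(a)]
\emph{Step 1: correctness of Alg.~\ref{alg:test}.} Suppose that no context is loose. If $H(a)=0$, Eq.~\eqref{eq:tree} makes $H_a$ balanced, and hence zero. Starting from $H(\emptyset)=0$, we get $H=0$. Distinct confusable pairs do not exist, so there is no witness and $A$ is harmless. If the empty context is also pinned, Eq.~\eqref{eq:tree} forces $\gamma=0$, and $A$ is strongly harmless.

For the converse we use the following \emph{extension rule}. Suppose that $H(a)$ has been assigned, and that it is zero if $a$ is pinned.
\begin{itemize}
\item If $H(a)=0$, set $H_a=0$.
\item Otherwise, if no extension of $a$ is pinned, let $H_a$ be the constant $H(a)$.
\item In the remaining case, scale a non-zero member of $K_a$ so that it takes the value $2H(a)$. It also takes the value $0$.
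\end{itemize}
In every case $H_a\in K_a$ and $H_a-H(a)$ is balanced. The set of admissible $P_a$ is connected and has all point masses in its closure. By the intermediate value theorem, one of them satisfies Eq.~\eqref{eq:tree}.

If $b$ is loose, choose $H_b\in K_b$ with both signs, apply the rule to the longer contexts that extend $b$, and set $H=0$ elsewhere. The same intermediate value argument supplies $P_b$. This gives a distinct confusable pair. If the empty context is not pinned, start the rule from $H(\emptyset)=1$. This shows that $A$ is not strongly harmless.

\emph{Step 2: running time.} The number of partial contexts is at most $k$ times the number of rows of $\theta_n$. Give each variable a reference state. A basis of $\mathcal L_a$ is formed by the indicators of the assignments of non-reference states to subsets of families. Hence Gaussian elimination computes $K_a$ in polynomial time. If $\dim K_a\ge2$, then $K_a$ contains a non-zero function with sum zero, and $a$ is loose. If $\dim K_a=1$, we compute the maximum and minimum of a generator.

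\emph{Step 3: one loose context at a time.} We turn to recoverability. For a loose $b$, let $C_b$ be the smallest set of partial contexts that contains $b$ and has the following property. If $a\in C_b$, $ac$ is partial, and some member of $K_a$ is non-zero at $c$, then $ac\in C_b$. No member of $C_b$ is pinned.

Let $V_b$ be the set of confusable pairs with $H_b\neq0$ and $H_a=0$ for all partial $a\notin C_b$. Such pairs have $H(b)=0$. The construction in Step 1 shows that $V_b\ne\emptyset$.

We claim that $q$ is recoverable if $q(\theta)=q(\theta')$ on every $V_b$. Take a distinct confusable pair $(\theta,\theta')$ and a shortest $b$ with $H_b\ne0$. Then $H(b)=0$, so $b$ is loose. Define $H''$ by $H''(\emptyset)=0$, by $H''_a=H_a$ for $a\in C_b$, and by $H''_a=0$ otherwise. Then $H''(a)=H(a)$ on $C_b$, and $H''(a)=0$ on the other partial contexts. Hence $H''$ satisfies Eq.~\eqref{eq:tree} and gives a pair $(\theta,\theta'')\in V_b$. The pair $(\theta'',\theta')$ is confusable. Its function $H-H''$ has fewer non-zero components $H_a-H''_a$ than $H$ has, and the claim follows by induction.

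\emph{Step 4: a parametrisation.} Fix $b$ and $a\in C_b$. The space $K_a$ contains a non-constant function: either $K_a=\mathcal L_a$, or all its members vanish at some point. Let $X_i$ be the last variable on which some member of $K_a$ depends.

Each $\varphi\in K_a$ is a sum of tables over the families of $X_i$ and of earlier nodes. To see this, fix the later variables. What remains of a family is a clique, and so lies in the family of its last node. Thus the change in $\varphi$ when $x_i$ moves from $j'$ to $j$ depends only on the state $\pi$ of the parents of $X_i$. Choose $j,j',\pi$ so that this change is a non-zero linear form $\lambda_a(\varphi)$ on $K_a$.

Now move probability from $j'$ to $j$ in the row $\pi$ of $P_a$. The expectation $E_a[e^\varphi]$ is affine in the amount moved, and its slope is a positive multiple of $e^{\lambda_a(\varphi)}-1$. The same reasoning applies to the line spanned by a single function. It shows that
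\begin{equation}\label{eq:subm}
P_a\mapsto E_a[e^\varphi]\ \text{ has no critical point if $\varphi\in\mathcal L_a$ is non-constant.}
\end{equation}

By Lemma~\ref{le:tree}, a point of $V_b$ consists of $\theta$ and functions $H_a\in K_a$ for $a\in C_b$, with $H_b\ne0$. These are subject to one equality for each $a\in C_b$. Let $V_b^\circ$ be the part of $V_b$ where $\lambda_a(H_a)\neq0$ for all $a\in C_b$. There, the equality for $a$ can be solved for the parameter just described, which occurs in no other equality.

Write the tables of each $e^{H_a}$ as monomials in positive indeterminates, using an integer basis of $K_a$. These indeterminates and the remaining free CPT entries parametrise $V_b^\circ$ rationally over an open set. By variable elimination, both $\theta$ and $\theta'$ have circuits of polynomial size. If $V_b^\circ$ is non-empty, one identity test therefore decides whether $q(\theta)=q(\theta')$ on it.

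\emph{Step 5: $V_b^\circ$ is dense in $V_b$.} Fix a point of $V_b$. For each $a\in C_b$ choose $\psi_a\in K_a$ with $\lambda_a(\psi_a)\neq0$ and with $\psi_a(c)\neq0$ whenever $ac\in C_b$. This only requires avoiding finitely many hyperplanes.

Call $a\in C_b$ \emph{flat} if $H_a$ is constant; $b$ is not flat. The equality for a flat $a$ holds whatever $P_a$ is. Since $E_a[\psi_a]$ is a non-zero polynomial in the CPT parameters, after an arbitrarily small change we may assume that $E_a[\psi_a]\ne0$ for all flat $a$.

Take a small $\varepsilon\neq0$. Proceeding from $b$ to longer contexts, replace $H_a$ by $H_a+\varepsilon_a\psi_a$ as follows.
\begin{itemize}
\item If $a$ is not flat, set $\varepsilon_a=\varepsilon$ and restore its equality by moving $P_a$. This is possible by Eq.~\eqref{eq:subm} and the implicit function theorem.
\item If $a$ is flat, keep $P_a$. The value $H(a)$ has already changed by a small non-zero amount. The derivative of $E_a[e^{H_a+\varepsilon_a\psi_a}]$ at $\varepsilon_a=0$ is non-zero, so a small $\varepsilon_a\ne0$ restores the equality.
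\end{itemize}
All changes tend to zero with $\varepsilon$. Moreover $\lambda_a(H_a+\varepsilon_a\psi_a)\ne0$ for every small $\varepsilon_a\ne0$. This proves density.

As $q$ is continuous, it is recoverable if and only if the identity of Step 4 holds for every loose $b$. There are polynomially many such $b$, and (F3) completes the proof.
\end{proof}

\subsection*{Obstructions}
We reduce from not-all-equal 3-SAT, which is NP-complete \citep{schaefer1978}. Given clauses of three literals, it asks for an assignment under which every clause has a true and a false literal. Encoding such constraints by balanced sign vectors is in the spirit of the hardness result of \citet{klee1984} for sign solvability. Here the encoding has to fit into the four tables of an arbitrary obstruction.

Let $\Lambda$ be the set of literals, with $\bar\ell$ the negation of $\ell$. Let $T\subseteq\Lambda^3$ contain all orderings of the clauses and of the triples $(\ell,\bar\ell,\ell')$, for $\ell,\ell'\in\Lambda$. A solution gives a map $s:\Lambda\to\{\pm1\}$, with $s(\bar\ell)=-s(\ell)$, that takes both signs on each member of $T$.

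\begin{lemma}\label{le:nae}
Suppose that the formula has no solution. Let $t^1,t^2,t^3\in\mathbb R^\Lambda$ be balanced, and let $\kappa\in\mathbb R$. If $(t^z(\tau_z)+\kappa)_{z=1,2,3}$ is balanced for every $\tau\in T$, then $t^1=t^2=t^3=0$. In particular, a single $t\in\mathbb R^\Lambda$ that is balanced on every member of $T$ is zero.
\end{lemma}
\begin{proof}
Suppose that some $t^z$ is non-zero. Put $v^z=t^z+\kappa$ and let $\{i,j,k\}=\{1,2,3\}$. If $v^k$ has a negative entry, the triples $(\ell,\bar\ell,\ell')$ show that one of $v^i(\ell)$ and $v^j(\bar\ell)$ is positive, for every $\ell$. The same holds with the signs exchanged. So, if $v^k$ takes both signs,
\begin{equation}\label{eq:opp}
v^i(\ell)\,v^j(\bar\ell)<0\qquad\text{for all }\ell\in\Lambda\,.
\end{equation}

We show that all three vectors take both signs. If $\kappa=0$, one of them does. By Eq.~\eqref{eq:opp} the other two are non-zero, and they are balanced. If $\kappa<0$, each vector has a negative entry, so some $v^k$ also has a positive one. Then Eq.~\eqref{eq:opp} turns the negative entries of $v^i$ and $v^j$ into positive entries of $v^j$ and $v^i$. The case $\kappa>0$ is symmetric.

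Thus Eq.~\eqref{eq:opp} holds for all $i\neq j$. Both $v^i(\ell)$ and $v^j(\ell)$ have the sign opposite to that of $v^k(\bar\ell)$. Hence $s(\ell):=\operatorname{sign}v^i(\ell)$ is non-zero and independent of $i$, and $s(\bar\ell)=-s(\ell)$. It takes both signs on each clause, which is a contradiction.

For the last claim, every literal occurs in a member of $T$, so $t$ itself is balanced.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{th:main}(b)]
Membership in coNP follows from Thm.~\ref{th:query}. For hardness, let $W$ have states $\Lambda$ and let $Z$ have states $\{1,2,3\}$. Fix any entry $q=\theta_W(w|\pa_W)=P(w|\mathrm{do}(\pa_W))$, taking $y=1$ if $Y$ is a parent of $W$. We construct a selector with two properties.
\begin{itemize}
\item If the formula has a solution $s$, there is a witness that is non-zero at this entry. Then $A$ is not harmless and, by (F1), $q$ is not recoverable.
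\item If there is no solution, there is no weak witness. Then $A$ is strongly harmless and $q$ is recoverable.
\end{itemize}
For the second property we take an array $h$ with balanced rows and $H=\gamma$ on $A$, and prove that $h=0$.

\emph{Case 1: $W$ is adjacent to $X$ or to $Y$.} By symmetry, assume that it is adjacent to $Y$. Let $Y$ be Boolean and let $X$ have states $T$. Select $(x,y,z,w)$ if and only if
\[
y=0\quad\text{or}\quad w=x_z\,.
\]
Given a solution, put $h_Z(z|x,y)=-y\,s(x_z)$. If $Y\to W$, put $h_W=y\,s(w)$. If $W\to Y$, put $h_W=s(w)/2$ and $h_Y=(y-\frac12)s(w)$. Let the other tables be zero. All rows are balanced, and $H=y\,(s(w)-s(x_z))$ vanishes on $A$.

Now assume that there is no solution. Suppose first that $Z\to W$. By acyclicity and the definition of an obstruction, the parents of $W$ are $Y$ and $Z$, while $X$ and $Y$ are roots. All strata with $y=0$ are selected. Varying $w$, then $z$, then $x$ gives $h_W(\cdot|0,z)=0$, $h_Z(\cdot|x,0)=0$ and $h_X=0$. Hence $h_Y(0)=\gamma$. The strata with $y=1$ give
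\[
-h_Z(z|x,1)=t^z(x_z)+\kappa\,,\qquad t^z:=h_W(\cdot|1,z)\,,\quad\kappa:=h_Y(1)-\gamma\,.
\]
By Lemma~\ref{le:nae}, all $t^z$ vanish. The rows $h_Z(\cdot|x,1)$ are then constant, so they vanish and $\kappa=0$. Finally $h_Y$ is constant, and so $h=0$.

Suppose instead that $Z$ and $W$ are non-adjacent. Let $G:=h_X+h_Y+h_W$. No term of $G$ involves $z$, and none involves both $x$ and $y$. Hence $t(w):=G(x,1,w)-G(x,0,w)$ does not depend on $x$. The strata with $y=0$ give $h_Z(\cdot|x,0)=0$ and $G(x,0,w)=\gamma$. Those with $y=1$ give $h_Z(z|x,1)=-t(x_z)$. By Lemma~\ref{le:nae}, $t=0$. Thus $H=\gamma$ on $\Omega$, and $h=0$ by (F2).

\emph{Case 2: $W$ is adjacent to neither.} Then $X$ and $Y$ are roots, and $W$ has no parent except possibly $Z$. Enumerate $T$ as $\tau^{(m)}$, with $m\in\mathbb Z_N$ and $N=|T|$. Let $X$ and $Y$ have states $\mathbb Z_N$, and select $(x,y,z,w)$ if and only if
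\[
w=\tau^{(x+y)}_z\,.
\]
Given a solution, the tables $h_W=s(w)$ and $h_Z=-s(\tau_z^{(x+y)})$, with $h_X=h_Y=0$, form a witness.

Assume that there is no solution. Let $t^z$ be the row of $h_W$ used when $Z=z$. Whenever $x+y=m$, the vector
\[
\big(t^z(\tau_z^{(m)})+h_X(x)+h_Y(y)-\gamma\big)_{z=1,2,3}=-h_Z(\cdot|x,y)
\]
is balanced. For a fixed vector $v$, the numbers $\kappa$ such that $v+\kappa$ is balanced form a convex set. We may therefore average over the $N$ pairs with $x+y=m$. The resulting shift,
\[
\kappa=\frac1N\sum_xh_X(x)+\frac1N\sum_yh_Y(y)-\gamma\,,
\]
does not depend on $m$. Lemma~\ref{le:nae} gives $h_W=0$. The rows of $h_Z$ are then constant, and hence zero. So $h_X(x)+h_Y(y)=\gamma$ for all $x,y$, and $h=0$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:hard}]
(i) Take an isolated Boolean node $W_\ell$ for each literal. For each $\tau\in T$ take a separate block $X_\tau\to Z_\tau\leftarrow Y_\tau$, with Boolean parents and with states $\{1,2,3,4\}$ for $Z_\tau$. Replacing $Z_\tau$ by two adjacent Boolean children of $X_\tau$ and $Y_\tau$ gives the same distributions, with indegree three. Put $\tau_4:=\tau_3$.

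Start from the stratum in which all roots are $0$ and all $Z_\tau$ are $1$. Select the strata obtained from it by setting one block $\tau$ to some state $(x,y,z)$ and, if $x=y=1$, also setting $W_{\tau_z}=1$.

A solution gives the witness with $h_{W_\ell}(w)=(w-\frac12)s(\ell)$ and $h_{Z_\tau}(z|1,1)=-s(\tau_z)$, and zero elsewhere. Here we use $\sum_\ell s(\ell)=0$.

Suppose that there is no solution, and let $h$ have balanced rows with $H$ constant on $A$. The strata with $(x,y)\neq(1,1)$ force every row of a block to vanish, except possibly $h_{Z_\tau}(\cdot|1,1)$. The other strata give $h_{Z_\tau}(z|1,1)=-t(\tau_z)$, where $t(\ell):=h_{W_\ell}(1)-h_{W_\ell}(0)$. Lemma~\ref{le:nae} gives $t=0$, and hence $h=0$.

(ii) Use the selector of Case 1. If there is no solution it is harmless, so the bounds are preserved. Otherwise, the witness vanishes on the row $\theta_W(\cdot|0)$. This row is therefore common to the resulting confusable pair and can be chosen freely, while $\theta_W(w|1)\ne\theta'_W(w|1)$.

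With unbiased data, the sharp upper bound of the PNS is the Fr\'echet bound $\min\{\theta_W(w|1),\,1-\theta_W(w|0)\}$. For small $\theta_W(w|0)$, it differs between $\theta$ and $\theta'$. When the truth is the one with the smaller value, selection strictly raises the upper bound.
\end{proof}

\subsection*{Extremal Selectors}
\begin{proof}[Proof of Prop.~\ref{pr:size}]
(i) The arrays whose rows sum to zero form a space of dimension $D$, and their rows are balanced. Vanishing of $H$ on $A$ imposes $|A|$ linear conditions, and constancy imposes $|A|-1$. Prop.~\ref{pr:sign} then gives the two lower bounds.

To attain them, add the nodes in topological order. With no nodes there is a single, empty stratum. We leave it out of $A$ in the harmless case, where $\gamma=0$ is given, and keep it in the strong case. We maintain the following property: if $h$ has balanced rows and $H=\gamma$ on $A$, then $h=0$ and $\gamma=0$.

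Let the new node have $\nu$ states, and consider each state $\pi$ of its parents. If some members of $A$ agree with $\pi$, extend one of them by all $\nu$ states and each of the others by one state. Otherwise take any assignment that agrees with $\pi$, and extend it by $\nu-1$ states. Either way $|A|$ grows by $\nu-1$, for a total of $D$ over all the nodes.

If $H=\gamma$ on the new set, the new rows of the first kind are constant, and hence zero. By induction the earlier tables vanish and $\gamma=0$. Each new row of the second kind then has $\nu-1$ zero entries. Being balanced, it is zero.

(ii) Let $h$ be a weak witness with $H=\gamma$ on $A$. By (F2), $H-\gamma$ is not identically zero. Expand it in the indicators of assignments of non-reference states to sets of variables. Only subsets of families occur. Choose an inclusion-maximal set $J$ that carries a non-zero coefficient. Fixing the variables outside $J$ in any way leaves this coefficient unchanged. There are at least $\mu$ ways to do so, and each yields a stratum where $H\neq\gamma$. Hence at least $\mu$ strata are removed.

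Finally, let $h$ equal $1$ and $-1$ on two entries of one row of a largest CPT, and zero elsewhere. It is a witness for the selector that removes the $2\mu$ strata using these two entries.
\end{proof}

\end{document}
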